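# Guaranteed Estimation Cost in Causal Vector-valued Witsenhausen Counterexamples with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vector-valued Witsenhausen counterexample with two causal controllers, channel feedback does not improve the expected costs. We keep the i.i.d. Gaussian model and the expected power constraint, and ask which estimation costs can be guaranteed with probability one. For a causal encoder, we characterize the guaranteed cost region in three scenarios: (i) no feedback, (ii) feedback with a causal decoder, and (iii) feedback with a noncausal decoder, where the answer is a transform of the expected-cost region. At every power below the state variance, feedback strictly lowers the guaranteed cost, even for a causal decoder. The gain is at most a factor of four and tends to four as the noise vanishes. For pairs interior to the expected-cost region but outside the guaranteed region, we find the order of the least probability of exceeding the estimation cost. It decays exponentially in the block length in (i), doubly exponentially in (ii), and as a tower of exponentials of linear height in (iii).

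## I. Introduction

Witsenhausen's counterexample of 1968 [1] shows that nonlinear control can beat affine control in a linear quadratic Gaussian problem whose two decision makers (DMs) have different information. The parameters for which affine control is optimal were determined only recently, by Lu and Li [2].

The vector-valued version of Grover and Sahai [3] made coding techniques available. The trade-off between power and estimation cost has since been studied for two noncausal DMs [4], a causal decoder [5], and a causal encoder [6]. Zhao, Le Treust and Oechtering [7] added channel feedback. They proved that two causal DMs can do no better than time-share scalar strategies, with or without feedback, and they gave a single-letter region for a noncausal decoder with feedback. All these works allow the estimation cost to be exceeded on rare blocks.

In communication, it is on rare blocks that feedback matters most. Shannon [8] showed that it can increase the zero-error capacity of a discrete channel. Guaranteed distortion with variable-length feedback codes is treated in [9]. On the Gaussian channel with an expected power constraint, Schalkwijk and Kailath [10] obtained a doubly exponential error probability. Building on Zigangirov [11], Gallager and Nakiboğlu [12] showed that the optimal decay is a tower of exponentials of linear height. Still, no message can be sent with zero error in a fixed number of Gaussian channel uses, even with feedback.

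This suggests that the decoder's observation is worthless if the estimation cost must hold with probability one. In this paper, we show that this is true without feedback and false with it. The encoder controls the quantity being estimated, so it can react when feedback shows that the decoder is being misled. The resulting region is that of [7] with one more constraint, on the energy of the decoder's output. Between the guaranteed and expected-cost regions, the three scenarios of [7] have three different orders of reliability. To our knowledge, neither question has been studied for Witsenhausen's problem.

The rare high-amplitude alarms in our reliability schemes come from [10]–[13]. The principle that a converse loses one exponential per channel use is from [12]. A change of measure was applied to the expected Witsenhausen cost in [14].

## II. System Model

The states $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and noises $Z^n\sim\mathcal N(0,N\mathbb I)$ are independent, with $Q,N>0$. The interim state and channel output are
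$$X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_t=X_{1,t}+Z_t .$$

**Definition II.1.** A *control design* of length $n$ consists of an encoder and a decoder
$$X_{1,t}=f_t(\Omega,X_0^t,Y^{t-1}),\qquad U_{2,t}=g_t(Y^n),$$
where $\Omega$ is independent private randomness. These designs form the class $\mathcal C_{e,\mathsf f}$. Those in which $g_t$ depends only on $Y^t$ form $\mathcal C_{ed,\mathsf f}$. The subclasses in which $f_t$ ignores $Y^{t-1}$ are $\mathcal C_e$ and $\mathcal C_{ed}$. The symbol $\bullet$ stands for one of the four subscripts.

**Definition II.2.** Let $c_P=\frac1n\|U_1^n\|^2$ and $c_S=\frac1n\|X_1^n-U_2^n\|^2$. Consider designs in $\mathcal C_\bullet$ of any length.

- The *expected-cost region* $\mathcal R_\bullet$ is the closure of the set of $(P,S)$ for which some design has $\mathbb Ec_P\le P$ and $\mathbb Ec_S\le S$.
- The *guaranteed region* $\mathcal G_\bullet$ is the closure of the set of $(P,S)$ for which some design has $\mathbb Ec_P\le P$ and $c_S\le S$ almost surely.

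Their lower boundaries are $S_\bullet(P)$ and $G_\bullet(P)$. Given $(P,S)$, the *excess-cost probability* $\epsilon_\bullet(n)$ is the infimum of $\mathbb P(c_S>S)$ over designs of length $n$ with $\mathbb Ec_P\le P$.

Private randomness at the decoder would change nothing, since it can be frozen at its best value. Up to dominated pairs, the regions $\mathcal R_\bullet$ are those of [6], [7]. In particular, $\mathcal R_{ed,\mathsf f}=\mathcal R_{ed}$ by [7, Theorem II.7]. Throughout, we write
$$v=(\sqrt Q-\sqrt P)_+^2,\qquad \theta=\frac{(\sqrt P+2\sqrt S)^2}{Q}.$$
All proofs are in the appendices.

### A. Causal Encoding without Feedback

**Theorem II.3.** *Let $\bullet$ be $ed$ or $e$. Then $G_\bullet(P)=v$. If $(P,S)\in\operatorname{int}\mathcal R_\bullet\setminus\mathcal G_\bullet$, then $\ln(1/\epsilon_\bullet(n))=\Theta(n)$.*

The value $v$ is approached with $U_2^n=0$. Without feedback, the decoder therefore contributes nothing to a guarantee.

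### B. Causal-causal with Channel Feedback

**Theorem II.4.** *The region $\mathcal G_{ed,\mathsf f}$ is the closure of the set of $(P,S)$ for which some distribution*
$$\mathcal P_{X_0}\mathcal P_T\mathcal P_{U_1|X_0,T}\mathcal P_{X_1,Y|X_0,U_1}$$
*and some function $U_2=g(T,Y)$ satisfy*
$$\mathbb E[U_1^2]\le P,\qquad \mathbb E[(X_1-U_2)^2]\le S,\qquad \mathbb E[U_2^2]\le S. \tag{1}$$
*Here $\mathcal P_{X_0}$ and $\mathcal P_{X_1,Y|X_0,U_1}$ are the given source and channel, and $T$ takes at most three values.*

**Remark II.5.** The first two constraints describe $\mathcal R_{ed}$. The third appears because the noise can make the outputs imitate a normal run on unrelated states. The encoder then falls back on $X_1=0$ and pays the energy of the decoder's output. Feedback tells it when to do so.

The next theorem measures the gain, for both kinds of decoder.

**Theorem II.6.** *For $0\le P<Q$,*
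$$\frac v4\le G_{e,\mathsf f}(P)\le G_{ed,\mathsf f}(P)\le
\begin{cases}vN/(v+N),&v\le N,\\ (v+N)/4,&v\ge N.\end{cases} \tag{2}$$
*The right side is strictly less than $G_{ed}(P)=v$. If moreover $v>N$ and $4(1+N/v)^2\sqrt P<\sqrt Q$, then*
$$G_{e,\mathsf f}(P)=G_{ed,\mathsf f}(P)=\frac{(\sqrt Q-\sqrt P)^2+N}{4}. \tag{3}$$

For $Q\le N/4$, a linear design $X_1=aX_0$ with $0<a<1$ minimizes each positively weighted sum of the scalar costs [2, Theorem 1]. By (2), feedback then makes the guarantee free: $\mathcal G_{ed,\mathsf f}=\mathcal R_{ed}$.

When a guarantee is impossible, feedback adds exactly one exponential to the reliability.

**Theorem II.7.** *Let $(P,S)\in\operatorname{int}\mathcal R_{ed}\setminus\mathcal G_{ed,\mathsf f}$ and $\Delta=S-S_{ed}(P)$. Every limit point $E$ of $\frac1n\ln\ln(1/\epsilon_{ed,\mathsf f}(n))$ in $[-\infty,\infty]$ satisfies*
$$\frac{\Delta}{2N}\le E\le\frac{2S}{N}. \tag{4}$$
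*For each integer $j$ with $1\le j<1/\theta$, it also satisfies*
$$E\le\frac{(1+j^{-1/2})^2(\Delta+j\theta N)}{2N}. \tag{5}$$

**Remark II.8.** Fix $N$, $P>0$ and $S>N$, and let $Q\to\infty$. The choice $j=\lfloor\theta^{-2/3}\rfloor$ gives
$$E=\frac{S-S_{ed}(P)}{2N}+O(Q^{-1/3}).$$

### C. Causal-noncausal with Channel Feedback

Write $\mathcal R_\bullet[Q']$ for the expected-cost region with state variance $Q'$ and the same $N$.

**Theorem II.9.** *For either feedback class and every $P\ge0$,*
$$G_\bullet(P)=\sup_{0<\alpha,\gamma<1}\ \inf_{(P',S')\in\mathcal R_\bullet[\gamma^2Q]}
\left\{\alpha^2S'+\alpha(1-\alpha)\Big(\gamma Q+\frac{P'-\gamma P}{1-\gamma}\Big)\right\}. \tag{6}$$

Inserting the description of $\mathcal R_{e,\mathsf f}$ in [7, Theorem II.9] turns (6) into a single-letter formula. Our proof does not use that description.

Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most $1$. Define
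$$\underline\theta=\sup\big\{\beta\in[0,1]:(P,S)\in\operatorname{int}\big((1-\beta)\mathcal R_{e,\mathsf f}+\beta\mathcal G_{e,\mathsf f}\big)\big\}.$$

**Theorem II.10.** *Let $(P,S)\in\operatorname{int}\mathcal R_{e,\mathsf f}\setminus\mathcal G_{e,\mathsf f}$. Every limit point $H$ of $\frac1n\log^*(1/\epsilon_{e,\mathsf f}(n))$ in $[0,\infty]$ satisfies*
$$0<\underline\theta\le H\le\min\{1,\theta\}.$$
*If $S>N$, then $\underline\theta\ge(\sqrt P+2\sqrt{S-N})^2/Q$.*

**Remark II.11.** For fixed $P,S,Q>0$ with $\theta<1$, both bounds on $H$ tend to $\theta$ as $N\to0$. We do not determine $E$ or $H$ exactly at finite $Q/N$. The schemes of Theorems II.7 and II.10 use amplitudes that grow with $n$. The guaranteed schemes use bounded interim states and satisfy $c_S\le S$ for every state and noise sequence.

**Example.** Let $Q=25$, $N=1$ and $P=1$. The optimal expected estimation cost is below $1$. The optimal guaranteed cost is $16$ without feedback and, by (3), exactly $17/4$ with feedback. For each $1\le S<17/4$, the three scenarios give exponential, doubly exponential and tower decay.

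## Appendix A: Preliminary Lemmas

Let $\mathcal K_\bullet$ be the closure of the set of triples that are, coordinatewise, at least
$$\Big(\mathbb Ec_P,\ \mathbb Ec_S,\ \tfrac1n\mathbb E\|U_2^n\|^2\Big)$$
for some design in $\mathcal C_\bullet$. Concatenation shows that $\mathcal K_\bullet$ and $\mathcal R_\bullet$ are convex.

To *repeat* a design means to run it independently on consecutive blocks, with $X_1=U_2=0$ on leftover symbols. We often use the following *power rule*. Suppose that an encoder leaves a nominal run with probability $o(1)$, and afterwards emits interim states of total expected energy $o(n)$. Then its expected power increases by at most $o(1)$. This follows from $U_1^2\le2X_1^2+2X_0^2$, Cauchy–Schwarz, and $\mathbb E(\|X_0^n\|^2/n)^2\le3Q^2$.

**Lemma A.1.** *A design with finite costs can be replaced by one in the same class with $|X_{1,t}|,|U_{2,t}|\le M$ for some $M$, at an arbitrarily small increase of its triple.*

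*Proof.* Clip the decoder's outputs to $[-M',M']$. They converge in $L^2$ as $M'\to\infty$. Next, let the encoder emit zeros from the first time it would exceed $M$ in magnitude. The run changes on an event whose probability vanishes as $M\to\infty$. In terms of the old run, the three new costs are at most $c_P+\|X_0^n\|^2/n$, $2\|X_1^n\|^2/n+2M'^2$ and $M'^2$. Dominated convergence applies. ∎

In the converses, all $o(\cdot)$ and $O(\cdot)$ terms are uniform over designs with $\mathbb Ec_P\le P$. Such designs have $\mathbb E\|X_1^n\|^2=O(n)$ and $\mathbb E\|Y^n\|^2=O(n)$.

Put $\xi=(\Omega,X_0^n)$. A *shadow* is a variable $\xi'=(\Omega',X_0'^{\,n})$ with the law of $\xi$, such that $(\xi,\xi')$ is independent of $Z^n$. We run the design on $\xi$ and feed the resulting outputs to a second copy of the encoder:
$$X'_{1,t}=f_t(\Omega',X_0'^{\,t},Y^{t-1}),\qquad c_S'=\tfrac1n\|X_1'^{\,n}-U_2^n\|^2,\qquad D_t=X'_{1,t}-X_{1,t}.$$
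With $\phi$ the noise density, set $L_0=1$ and
$$L_t=\prod_{s\le t}\frac{\phi(Y_s-X'_{1,s})}{\phi(Y_s-X_{1,s})}=\exp\sum_{s\le t}\frac{2D_sZ_s-D_s^2}{2N}.$$
The product of the denominators is the density of $Y^t$ given $(\xi,\xi')$. Hence, for $h\ge0$,
$$\mathbb E\,h(\xi,Y^t)=\mathbb E[L_t\,h(\xi',Y^t)]. \tag{7}$$
Since $L_n>0$, it follows that
$$c_S\le S\ \text{a.s.}\quad\Longrightarrow\quad c_S'\le S\ \text{a.s.} \tag{8}$$

**Lemma A.2.** *Let $C_n=2+4n^2/N$ and $\Lambda_t=C_n\max\{1,1/L_t\}$. With probability $1-O(1/n)$, we have $\Lambda_t\le e^{\Lambda_{t-1}}$ for all $1\le t\le n$.*

*Proof.* By (7), $\mathbb E\sum_tL_{t-1}X_{1,t}'^{\,2}=\mathbb E\|X_1^n\|^2$. Markov's inequality shows that, with probability $1-O(1/n)$,
$$\|Y^n\|^2+\sum_tL_{t-1}X_{1,t}'^{\,2}\le n^2 .$$
On this event, with $z=\max\{1,1/L_{t-1}\}$, we have $(Y_t-X'_{1,t})^2\le4n^2z$. Thus
$$1/L_t\le z\,e^{2n^2z/N}\le e^{\Lambda_{t-1}/2}.$$
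Finally, $C_n\le e^{C_n/2}\le e^{\Lambda_{t-1}/2}$. ∎

**Lemma A.3.** *Consider a feedback class and $P,S\ge0$ with $(P,S,S)\notin\mathcal K_\bullet$. There is $\delta>0$ such that every design with $\mathbb Ec_P\le P$ satisfies*
$$\mathbb P(\max\{c_S,c_S'\}>S)>\delta$$
*when $\xi'$ is independent of $\xi$.*

*Proof.* Suppose that, for arbitrarily small $\delta$, some design violates this. Fix a value of $\xi'$ for which the conditional probability is at most $\delta$. The shadow states become functions $m_t=m_t(Y^{t-1})$. The event
$$F=\{\|X_1^n-U_2^n\|^2\le nS,\ \|m^n-U_2^n\|^2\le nS\}$$
has probability at least $1-\delta$, and on it $\|X_1^n-m^n\|^2\le4nS$.

*Truncation.* Let $B=\delta^{-1/2}$ and $\chi_t=\mathbf 1\{\|m^t\|^2\le nB\}$. Define a design in the same class by
$$X^*_{1,t}=\chi_t\big[m_t+(X_{1,t}-m_t)\mathbf 1\{\|X_1^t-m^t\|^2\le4nS\}\big],$$
$$U^*_{2,t}=\chi_t\big[m_t+(U_{2,t}-m_t)\mathbf 1\{\|U_2^t-m^t\|^2\le nS\}\big],$$
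where the old maps are evaluated at the new channel outputs $Y^*$. On every realization,
$$\|\chi m\|^2\le nB,\qquad \|X_1^*-\chi m\|^2\le4nS,\qquad \|U_2^*-\chi m\|^2\le nS. \tag{9}$$
In particular, $c_S^*\le9S$. Drive both designs by the same $\xi$ and $Z^n$, and distinguish three events of the old run.

- On $F\cap\{\chi_n=1\}$, the two runs coincide.
- On $F\cap\{\chi_n=0\}$, the interim states coincide while $\chi_t=1$, and the new ones vanish afterwards. So $c_P^*\le c_P+\|X_0^n\|^2/n$. This event has probability $O(1/B)$, because it implies $\|X_1^n\|>\sqrt n(\sqrt B-2\sqrt S)$.
- Outside $F$, (9) gives $c_P^*\le3(B+4S+\|X_0^n\|^2/n)$.

Since $B\delta\to0$, we obtain $\mathbb Ec_P^*\le P+o(1)$ and $\mathbb Ec_S^*\le S+o(1)$ as $\delta\to0$, uniformly in $n$.

*Centering.* Let $a_t$ and $b_t$ be the conditional means of $X^*_{1,t}$ and $U^*_{2,t}$ given $Y^{*\,t-1}$. Use the interim states $X^*_{1,t}-a_t$ and the estimates $U^*_{2,t}-b_t$. Both DMs can recover $Y^*_t$ recursively from the actual outputs $Y^*_t-a_t$, so this design is again in the same class.

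Because $\mathbb E[X_{0,t}\mid Y^{*\,t-1}]=0$, we have subtracted the conditional mean from both the control and the error. Neither expected cost increases. Because $\chi_tm_t$ is a function of $Y^{*\,t-1}$,
$$\mathbb E\|U_2^*-b\|^2\le\mathbb E\|U_2^*-\chi m\|^2\le nS .$$
Letting $\delta\to0$ gives $(P,S,S)\in\mathcal K_\bullet$, a contradiction. ∎

We also need a concentration bound. Let $W_t\sim\mathcal N(0,Q)$ be adapted to a filtration and independent of its past, and let $m_t$ be predictable. For $\lambda>0$, the conditional mean of $e^{-\lambda(W_t-m_t)^2}$ is at most $(1+2\lambda Q)^{-1/2}$. Chernoff's bound gives, for $q<Q$ and uniformly in $(m_t)$,
$$\mathbb P\Big(\sum_{t\le k}(W_t-m_t)^2\le kq\Big)\to0\qquad(k\to\infty). \tag{10}$$

**Lemma A.4.** *Let $(\sqrt{P_1}+2\sqrt S)^2/Q<\theta_1<1$, and let $I$ be an interval of $k=\lceil\theta_1n\rceil$ times. Obtain $\xi'$ from $\xi$ by redrawing the states in $I$ independently. Then*
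$$\mathbb P\Big(c_P\le P_1,\ c_S\le S,\ \sum_{t\in I}(X'_{1,t}-U_{2,t})^2\le nS\Big)=o(1).$$

*Proof.* On this event, the triangle inequality gives
$$\sum_{t\in I}(X_{0,t}-X'_{1,t})^2\le n(\sqrt{P_1}+2\sqrt S)^2\le kq$$
for a fixed $q<Q$. For $t\in I$, the variable $X'_{1,t}$ is a function of $\Omega$, $X_0^{t-1}$, $Z^{t-1}$ and the redrawn states. These are independent of $X_{0,t}$, so (10) applies. ∎

## Appendix B: Proof of Theorem II.3

*Converse.* Take an independent shadow. Without feedback, $(X_0'^{\,n},X_1'^{\,n})$ has the law of $(X_0^n,X_1^n)$ and is independent of $U_2^n$. If $c_S\le S$ almost surely, then (8) gives
$$Q\le\tfrac1n\mathbb E\|X_0'^{\,n}-U_2^n\|^2\le(\sqrt P+\sqrt S)^2,$$
so $S\ge v$.

Now let $S<v$, and choose $P_1>P$ with $q=(\sqrt{P_1}+\sqrt S)^2<Q$. With probability at least $1-P/P_1$, we have $\|X_1'^{\,n}-X_0'^{\,n}\|^2\le nP_1$. By (10), $\|X_0'^{\,n}-U_2^n\|^2>nq$ with probability $1-o(1)$. Hence $\mathbb P(c_S'>S)\ge2\delta$ for some $\delta>0$ and all large $n$. For a large constant $C$, the event $\|Y^n-X_1'^{\,n}\|^2\le Cn$ has probability at least $1-\delta$, and on it $L_n\ge e^{-Cn/(2N)}$. By (7),
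$$\mathbb P(c_S>S)\ge\delta e^{-Cn/(2N)}.$$

*Achievability.* Let $\eta>0$, $U_2^n=0$ and $X_{1,t}=\sqrt{v/Q}\,X_{0,t}$. Switch to $X_{1,t}=0$ as soon as the total energy would exceed $n(v+\eta)$. Then $c_S\le v+\eta$ always, and the power rule gives $\mathbb Ec_P\le P+o(1)$.

For $(P,S)\in\operatorname{int}\mathcal R_\bullet$, Lemma A.1 gives a bounded design with strictly smaller expected costs. Repeat it and apply Hoeffding's inequality. ∎

## Appendix C: Proof of Theorems II.4 and II.9

We first prove, for both feedback classes, that
$$(P,S)\in\mathcal G_\bullet\iff(P,S,S)\in\mathcal K_\bullet . \tag{11}$$

*Converse.* Combine (8) with Lemma A.3, and use that $\mathcal K_\bullet$ is closed.

*Achievability.* Let $(P',S',S')\in\mathcal K_\bullet$, $P>P'$ and $S>S'$. By Lemma A.1, there is a design of some length $\ell$, bounded by $M$, whose triple $(p,s,u)$ has $p<P$ and $\max\{s,u\}<S$. Choose $\eta>0$ with $\max\{s,u\}+3\eta<S$. Repeat the design $K=\lfloor n/\ell\rfloor$ times.

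Let $s_i$ and $u_i$ be the realized estimation cost and decoder output energy per symbol in block $i$. At the end of that block, the decoder knows $u_i$. Through feedback, the encoder knows both. We add two stopping rules.

- Let $i_d$ be the first $i$ with $|\sum_{r\le i}(u_r-u)|>\eta K$, or $K$ if there is none. After block $i_d$, the decoder outputs zero.
- Let $i_e$ be the first $i$ with $\sum_{r\le i}(s_r-s)>\eta K$ or $i=i_d$. After block $i_e$, the encoder sets $X_1=0$.

Then $s_i=u_i$ for $i_e<i\le i_d$, and $s_i=0$ for $i>i_d$. On every realization,
$$\sum_is_i\le(i_es+\eta K+4M^2)+\big((i_d-i_e)u+2\eta K+M^2\big).$$
Therefore $c_S\le\max\{s,u\}+3\eta+5M^2/K\le S$ for large $n$.

Up to block $i_e$, the run agrees with the unmodified one, whose blocks are i.i.d. Kolmogorov's maximal inequality gives $\mathbb P(i_e<K)\to0$. By the power rule, $\mathbb Ec_P\le P$ for all large $n$. This proves (11).

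*Single-letter form and cardinality bound.* For a design in $\mathcal C_{ed,\mathsf f}$, follow [7] and let $T=(t,Y^{t-1})$ with $t$ uniform. The pair $(X_{0,t},Z_t)$ is independent of $(\Omega,X_0^{t-1},Y^{t-1})$. Given $T$, step $t$ is therefore a scalar design. So the triple of the design lies in the convex hull of the upward closure of the scalar triples.

That upward closure is a connected subset of $\mathbb R^3$. Three points thus suffice, by the Fenchel–Eggleston theorem [15, Appendix A]. Conversely, the convex set $\mathcal K_{ed,\mathsf f}$ contains all such mixtures. With (11), this proves Theorem II.4.

*The transform.* The set $\mathcal K_\bullet\subset\mathbb R_+^3$ is closed, convex and upward closed. It is therefore the intersection of its supporting half-spaces with strictly positive normals. Hence $(P,S,S)\in\mathcal K_\bullet$ if and only if
$$\kappa P+S\ge\inf_{(p,s,u)\in\mathcal K_\bullet}\{\kappa p+\alpha s+(1-\alpha)u\} \tag{12}$$
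for all $\kappa>0$ and $0<\alpha<1$. Put $\mu=\alpha(1-\alpha)$, and write $\kappa=\mu\gamma/(1-\gamma)$ with $0<\gamma<1$. Expanding both sides verifies that
$$\kappa(x_1-x_0)^2+\alpha(x_1-u_2)^2+(1-\alpha)u_2^2
=\frac{\mu}{1-\gamma}(x_1-\gamma x_0)^2+\alpha^2\Big(x_1-\frac{u_2}{\alpha}\Big)^2+\mu\gamma x_0^2 .$$
Regard $\gamma X_0$ as the state and $U_2/\alpha$ as the estimate. This is a bijection between designs for variances $Q$ and $\gamma^2Q$ within the same class. Substitution in (12) yields (6). ∎

## Appendix D: Proof of Theorem II.6

*Converse.* By (11), it suffices to consider a design in $\mathcal C_{e,\mathsf f}$ whose triple is at most $(P,S,S)$. The bounds pass to the closure because they are continuous and the conditions for (3) are open in $P$. For random $n$-vectors, write $\langle A,B\rangle=\frac1n\sum_t\mathbb E[A_tB_t]$, with norm $|\cdot|$. Then
$$\sqrt Q\le|U_1|+|X_1-U_2|+|U_2|\le\sqrt P+2\sqrt S,$$
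which gives $S\ge v/4$.

Now assume the conditions for (3). Put
$$w=|X_1|^2\ge v,\qquad \bar X=\sqrt{w/Q}\,X_0,\qquad d=|X_1-\bar X|.$$
Since $Z_t$ is independent of $(X_{0,t},X_{1,t})$,
$$|Y|^2=w+N,\qquad\langle X_1,Y\rangle=w,\qquad\langle\bar X,Y\rangle=w-d^2/2 .$$
Also $I(X_0^n;Y^n)\le h(Y^n)-h(Y^n\mid\xi)\le\frac n2\ln(1+w/N)$. As in [3], the Gaussian rate-distortion bound gives
$$|\mathbb E[\bar X\mid Y^n]|^2\le\frac{w^2}{w+N}.$$
Let $\Pi$ be the orthogonal projection onto the $Y^n$-measurable vectors that are orthogonal to $Y$. Then
$$|\Pi\bar X|^2\le\frac{w^2-(w-d^2/2)^2}{w+N}\le d^2 .$$
Hence $|\Pi X_1|\le2d$, and $\hat X=\mathbb E[X_1^n\mid Y^n]$ satisfies
$$|\hat X|^2\le\frac{w^2}{w+N}+4d^2. \tag{13}$$
(For $n=1$, a sharper inequality of this type is [2, Lemma 5]; see also [4].)

Take $\alpha=(w+N)/(2w)\le1$. By (13),
$$S\ge\alpha|X_1-U_2|^2+(1-\alpha)|U_2|^2\ge\alpha w-\alpha^2|\hat X|^2\ge\frac{w+N}4-\Big(1+\frac Nv\Big)^2d^2. \tag{14}$$
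Write $\sigma=\sqrt Q$, $r=\sqrt w$ and $r_0=\sqrt v$, so that $r\ge r_0\ge3\sigma/4$. The power constraint reads $(\sigma-r_0)^2\ge(\sigma-r)^2+\sigma d^2/r$. Thus
$$d^2\le\frac r\sigma(r-r_0)(2\sigma-r-r_0)\le\sqrt{P/Q}\,(w-v).$$
The last step holds because its two sides differ by $(r-r_0)^2(r+r_0-\sigma)/\sigma\ge0$. Inserting this in (14) gives $S\ge(v+N)/4$.

*Achievability.* Use $X_1=\sqrt{v/Q}\,X_0$ in (1). If $v\le N$, take $U_2=vY/(v+N)$. Its error is $vN/(v+N)$, and its energy $v^2/(v+N)$ is no larger. For any $v$, the choice $U_2=Y/2$ makes both quantities equal to $(v+N)/4$. ∎

## Appendix E: Proof of Theorem II.7

*Converse.* We may restrict attention to designs with $\mathbb P(c_S>S)\le1/n$. For a given shadow, let $\tau$ be the first $t$ with $\sum_{s\le t}(X'_{1,s}-U_{2,s})^2>nS$.

*Step 1: a general bound.* Suppose that, for constants $\rho,\delta>0$ and all large $n$,
$$\mathbb P\Big(\tau\le n,\ \sum_{t<\tau}D_t^2\le n\rho\Big)\ge\delta. \tag{15}$$
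We claim that $E\le\rho/(2N)$. The martingale $\sum_{s\le t}D_sZ_s\mathbf 1\{\|D^s\|^2\le n\rho\}$ has variance at most $nN\rho$. By the maximal inequality, it stays above $-Nn^{2/3}$ with probability $1-o(1)$. With Lemma A.2, we get an event of probability at least $\delta/2$ on which $\tau\le n$ and
$$\Lambda_{\tau-1}\le\bar\Lambda:=C_n\exp\Big(\frac{n\rho}{2N}+n^{2/3}\Big),\qquad L_\tau\ge e^{-\bar\Lambda}.$$
Since the decoder is causal, $\{\tau=t\}$ is determined by $(\xi',Y^t)$. By (7),
$$\mathbb P(c_S>S)=\sum_{t\le n}\mathbb E[L_t\mathbf 1\{\tau=t\}]\ge\tfrac\delta2e^{-\bar\Lambda}.$$
This proves the claim.

*Step 2: the upper bound in (4).* Take an independent shadow. By (11) and Lemma A.3, the event $c_S\le S<c_S'$ has probability bounded away from zero. On it, $\sum_{t<\tau}D_t^2\le4nS$. So (15) holds with $\rho=4S$.

*Step 3: the cost already spent.* Let $-\kappa\le0$ be a subgradient of $S_{ed}$ at $P>0$, and put $J=\kappa P+S_{ed}(P)$. For every scalar design, the variable $V=\kappa U_1^2+(X_1-U_2)^2$ has $\mathbb EV\ge J$. Taking $U_1=0$ and $U_2=Y$ shows that $J\le N$.

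Given a scalar design and $a>0$, replace $U_1$ by zero whenever $\kappa U_1^2>4a^2$, and clip $g(y)$ to $[y-a,y+a]$. If $|Z|\le a$, the new cost is at most $\min\{V,8a^2\}$. Otherwise it is at most $8Z^2$. Thus
$$\mathbb E\min\{V,8a^2\}\ge J-8\,\mathbb E[Z^2\mathbf 1\{|Z|>a\}].$$
Given $(\Omega,X_0^{t-1},Z^{t-1})$, step $t$ of a causal design is a scalar design. Take $a$ large and apply Azuma's inequality. For each $\eta>0$ and $n_0\le n$, with probability $1-o(1)$,
$$\sum_{t\le n_0}\big[\kappa U_{1,t}^2+(X_{1,t}-U_{2,t})^2\big]\ge n_0J-n\eta . \tag{16}$$

*Step 4: the bound (5).* Choose $P_1>P$ and $\theta_1$ as in Lemma A.4, with $j\theta_1<1$. Let $k=\lceil\theta_1n\rceil$ and $n_0=n-jk$, and split the last $jk$ times into $j$ intervals of length $k$. Put
$$B=\Delta+j\theta_1N+\kappa(P_1-P)+2\eta .$$
By (16), the following hold together with probability at least $1-P/P_1-o(1)$: $c_P\le P_1$, $c_S\le S$, and the total squared error up to time $n_0$ is at least $n(S-B)$.

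On this event, one of the $j$ intervals has total squared error at most $nB/j$. Hence there is a deterministic interval $I$ for which all of this happens with probability bounded away from zero. Redraw the states in $I$. Then $D_t=0$ before $I$, and Lemma A.4 gives $\tau\in I$ on our event, up to probability $o(1)$.

Before $\tau$, the shadow's squared error within $I$ is at most the remaining budget $nB$. The triangle inequality gives (15) with $\rho=B(1+j^{-1/2})^2$. Let $\eta\downarrow0$, $P_1\downarrow P$ and $\theta_1\downarrow\theta$.

*Achievability.* Fix $0<\Delta''<\Delta'<\Delta$. The function $S_{ed}$ is continuous at $P>0$. So some bounded design in $\mathcal C_{ed}$ has expected costs $p<P$ and $s<S-\Delta'$. Its repetition is our nominal run. Choose $s'\in(s,S-\Delta')$, and set
$$b=n^{1/3},\qquad a=\sqrt{n\Delta'},\qquad A=e^{n\Delta''/(4N)} .$$

- The decoder *switches* at the first time $Y_t>b$. From that time on, inclusive, it outputs $A\,\mathbf 1\{Y_t>A/2\}$.
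- Once feedback shows that the decoder has switched, the encoder sets $X_1=0$.
- If the total squared error exceeds $ns'$ before a switch, the encoder next sets $X_1=a$. If this causes no switch, it sets $X_1=A$ once, and then $X_1=0$.

Suppose that $n$ is large and all $|Z_t|<A/4$. Then $Y_t>A/2$ exactly when $X_{1,t}=A$. That symbol is estimated without error and forces the switch. After the switch, both DMs emit zero. The total squared error is therefore at most
$$ns'+4M^2+(a+M)^2\le nS .$$
Hence $\mathbb P(c_S>S)\le2ne^{-A^2/(32N)}$.

The nominal run is left with probability $o(1)$, by the law of large numbers and a Gaussian union bound. So the symbol $a$ has expected energy $o(n)$. The symbol $A$ has expected energy at most $A^2e^{-(a-b)^2/(2N)}$, which tends to zero since $\Delta''<\Delta'$. The power rule gives $\mathbb Ec_P\le P$ for large $n$. Thus $E\ge\Delta''/(2N)$, and we let $\Delta''\uparrow\Delta$. ∎

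## Appendix F: Proof of Theorem II.10

*Converse.* Again assume $\mathbb P(c_S>S)\le1/n$. We use a shadow such that $D_t=0$ for $t\le n-k$ and $\mathbb P(c_S'>S)\ge\delta$, for a fixed $\delta>0$. By (11), Lemma A.3 provides one with $k=n$. If $\theta<1$, Lemma A.4 provides one with $k=\lceil\theta_1n\rceil$ for any $\theta_1\in(\theta,1)$: take $I$ to be the last $k$ times and $P_1$ slightly above $P$.

In both cases $\Lambda_{n-k}=C_n$. By Lemma A.2, with probability $1-o(1)$, the variable $1/L_n$ is at most the $k$-fold iterate $\exp^{(k)}(C_n)$. By (7),
$$\mathbb P(c_S>S)\ge\frac{\delta}{2\exp^{(k)}(C_n)} .$$
So $\log^*(1/\epsilon_{e,\mathsf f}(n))\le k+o(n)$, and $H\le\min\{1,\theta\}$.

*Achievability.* Since $(Q,0)\in\mathcal G_{e,\mathsf f}$ and $(P,S)$ is interior to $\mathcal R_{e,\mathsf f}$, we have $\underline\theta>0$. Take any $\beta>0$ admissible in its definition, so $\beta<1$, and let $k=\lfloor\beta n\rfloor$.

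The nominal run repeats a bounded design on the first $n-k$ symbols and uses the guaranteed design of Appendix C on the last $k$. By the choice of $\beta$ and Hoeffding's inequality, we can arrange the following for all large $n$:

- $|X_{1,t}|\le M$, and the expected power is at most a constant $p<P$;
- $c_S\le S$ outside an event $F_0$ of probability at most $e^{-c n}$, where $c>0$;
- after time $n-k$, the encoder knows whether $F_0$ occurred.

We superimpose alarms on the last $k$ symbols. The *record* at a given time lists all earlier interim states. Alarm symbols are replaced by a marker, and the other states are rounded to the grid $\sqrt S\,\mathbb Z$. The other states will always lie in $[-M,M]$, so there are at most $e^{Cn}$ records of each length, for a constant $C>0$.

Split the last $k$ symbols into slots $1,\dots,m$. Slot 1 has $r=\lceil4C/c\rceil$ symbols and each other slot has one, so $m=k-r+1$. Put $d_1=n$ and $d_{i+1}=e^{d_i}$. An *alarm* in slot $i$ is $d_i$ times a vector of positive integers that encodes the record at the start of the slot. Integers up to $2e^{cn/4}$ suffice in slot 1, and integers up to $e^{Cn}$ in the other slots. Each earlier alarm is a function of a prefix of the record. A record therefore determines every earlier interim state to within $\sqrt S$.

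Call slot $i\ge1$ *bad* if it contains a noise sample with $|Z_t|\ge d_i/4$. Call slot 0 bad if $F_0$ occurs.

- The encoder follows the nominal run until some slot has been bad. From then on, it sends an alarm in slot $i$ if slot $i-1$ was bad, and zero otherwise.
- The decoder rounds $Y_t/d_i$ to the nearest integer in each slot $i$. If all results are zero, it uses the nominal rule. Otherwise it reads a record from the last nonzero slot. It outputs the states described by that record, then that alarm, then zeros. If the record is invalid, it outputs zeros.

Suppose that slot $m$ is not bad and $n>4M$. If no slot is bad, all rounded values vanish and the nominal run succeeds. Otherwise, the slot after the last bad one carries a correctly received alarm, and all later slots carry zero and round to zero. In both cases $c_S\le S$. For large $n$,
$$\mathbb P(c_S>S)\le2e^{-d_m^2/(32N)}\le1/d_m,\qquad\log^*d_m\ge m-1 .$$
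The expected energy of all alarms is at most
$$4rn^2e^{-cn/2}+\sum_{i<m}2r\exp\Big(-\frac{d_i^2}{32N}+2d_i+2Cn\Big),$$
which tends to zero because $d_i\ge n$. Some slot is bad only with probability $o(1)$, so the power rule gives $\mathbb Ec_P\le P$ for large $n$. Hence $H\ge\beta$, and so $H\ge\underline\theta$.

*The explicit bound.* Let $0<P'<P$, $0<S'<S-N$ and $\beta=(\sqrt{P'}+2\sqrt{S'})^2/Q$. Since $(P,S)\notin\mathcal G_{e,\mathsf f}$, Appendix D gives $S<(v+N)/4$, so $\beta<1$. Appendix D also gives
$$\Big(\frac{P'}\beta,\ \frac{S'}\beta+\frac N4\Big)\in\mathcal G_{e,\mathsf f}.$$
Mix this pair, with weight $\beta$, with $(0,N)\in\mathcal R_{e,\mathsf f}$. The result is at most $(P',S'+N)$, which is strictly below $(P,S)$. Thus $\underline\theta\ge\beta$, and we let $P'\uparrow P$ and $S'\uparrow S-N$. ∎
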